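\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\EB}{\mathbb{E}}
\newcommand{\RB}{\mathbb{R}}
\newcommand{\CM}{\mathcal{C}}
\newcommand{\DM}{\mathcal{D}}
\newcommand{\GM}{\mathcal{G}}
\newcommand{\Agg}{\mathbf{Agg}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{A Short Convergence Proof for Byzantine-Robust SGD\\ with Normalized Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
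\maketitle

\begin{abstract}
Byzantine-robust distributed learning~(BRDL) aims to train a model when some workers report arbitrary values. For this problem, Yang, Shi and Li proposed \mbox{ByzSGDnm}, which robustly aggregates the momentums of the workers and then takes a normalized step. Their main theorem bounds the average gradient norm for smooth non-convex objectives. Existing analyses of such methods combine a descent lemma, an unrolled recursion for the momentum error, and a separate estimate of the disagreement among workers. In this paper, we give a simpler proof. A one-line induction shows that the noise-free momentum is close to the gradient at \emph{every point of the current step}, so that the mean value theorem can replace the descent lemma. All the randomness is handled by one scalar recursion. The proof is self-contained, uses each assumption once, and gives the theorem for all values of the hyper-parameters with smaller constants. We also recover the conclusion that the batch size minimizing the bound grows with the fraction of Byzantine workers, and correct one exponent in its formula.
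\end{abstract}

\section{Introduction}\label{sec:intro}
In distributed learning, a server relies on messages from workers that it cannot inspect. Workers whose messages may be arbitrary are called Byzantine, and learning in their presence is known as Byzantine-robust distributed learning~(BRDL). The usual defense is a robust aggregation rule~\citep{blanchard2017,yin2018}. The error of such a rule grows with the spread of the honest messages, which can be reduced by keeping a local momentum on each worker~\citep{karimireddy2021}.

A larger batch reduces the spread as well. \citet{yang2023} study this effect and propose Byzantine-robust stochastic gradient descent with normalized momentum~(\mbox{ByzSGDnm}). Their main theorem, Theorem~2, is a non-convex convergence bound that is explicit in the batch size and in the fraction of Byzantine workers. (Their Theorem~1 is quoted from earlier work and concerns another method.)

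Their analysis builds on that of normalized momentum by \citet{cutkosky2020}. The descent lemma in that analysis has a sharper form with a shorter proof~\citep[Lemmas~C.5 and~C.6]{jin2021}, and the approach has been extended to general norms~\citep{kovalev2025}. In BRDL, it has recently been extended to heterogeneous data under generalized smoothness~\citep{bolatov2026} and under general norms~\citep{malinovsky2026}. In this approach, smoothness is used once for the curvature within a step and again for the staleness of the momentum. Likewise, the noise is estimated once for the honest mean and again for the honest spread.

In this work, we show that one estimate of each kind is enough. Our contributions are the following:
\begin{itemize}
  \item We show that a single invariant, which holds on the whole segment between consecutive iterates, controls both curvature and staleness.
  \item We use it to prove Theorem~2 of \citet{yang2023} at full strength, without the quadratic upper bound for smooth functions and without unrolling a recursion. The constants $(2,10,9)$ become $(1,2,2)$.
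  \item We deduce the $O(T^{-1/4})$ rate and the batch size that minimizes the bound. One exponent differs from the one in \citet[Proposition~2]{yang2023}, and we show by an example that the original inequality can fail.
\end{itemize}

\section{Preliminary}\label{sec:preliminary}
We work in the setting of \citet{yang2023}. The task is to minimize $F(\bw)=\EB_{\xi\sim\DM}[f(\bw,\xi)]$ over $\bw\in\RB^d$ with one server and $m$ workers. The honest workers form a fixed set $\GM$ of size $n=(1-\delta)m$, which the server does not know. We write $\|\cdot\|$ for the Euclidean norm and $[\bx,\by]$ for the segment joining $\bx$ and $\by$. As usual, stochastic gradients are unbiased: $\EB_\xi\nabla f(\bw,\xi)=\nabla F(\bw)$.

\begin{assumption}[Bounded variance]\label{ass:var}
$\EB_\xi\|\nabla f(\bw,\xi)-\nabla F(\bw)\|^2\le\sigma^2$ for every $\bw$.
\end{assumption}
\begin{assumption}[Lower bound]\label{ass:low}
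$F(\bw)\ge F^*>-\infty$ for every $\bw$.
\end{assumption}
\begin{assumption}[$L$-smoothness]\label{ass:smooth}
$F$ is differentiable and $\nabla F$ is $L$-Lipschitz.
\end{assumption}

ByzSGDnm has a batch size $B$, a learning rate $\eta>0$ and a momentum parameter $\beta\in[0,1)$. Let $\alpha=1-\beta$. At iteration $t\ge0$, each worker $k\in\GM$ computes $\bg_t^{(k)}=\frac1B\sum_{b=1}^B\nabla f(\bw_t,\xi_t^{(k,b)})$. The $nB$ samples are drawn from $\DM$ independently of each other and of all earlier iterations. The worker then sends
\begin{equation}\label{eq:momentum}
  \bu_0^{(k)}=\bg_0^{(k)},\qquad \bu_t^{(k)}=\beta\bu_{t-1}^{(k)}+\alpha\bg_t^{(k)}\quad(t\ge1).
\end{equation}
For $k\notin\GM$, the message $\bu_t^{(k)}$ is arbitrary and may depend on all honest messages up to and including iteration $t$. The server sets
\[
  \bu_t=\Agg(\bu_t^{(1)},\ldots,\bu_t^{(m)}),\qquad \bw_{t+1}=\bw_t-\eta\frac{\bu_t}{\|\bu_t\|}.
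\]
If $\bu_t=\mathbf 0$, the quotient may be read as any vector of norm at most $1$. In every case,
\begin{equation}\label{eq:step}
  \|\bw_t-\bw_{t+1}\|\le\eta\qquad\text{and}\qquad\langle\bu_t,\bw_t-\bw_{t+1}\rangle=\eta\|\bu_t\|.
\end{equation}
The aggregator, which may be tuned to $\delta$, is required to have the following property.

\begin{definition}[$(\delta_{\max},c)$-robust aggregator, \citealp{karimireddy2021}]\label{def:agg}
Let $0\le\delta_{\max}<\frac12$. The rule $\Agg$ is $(\delta_{\max},c)$-robust if the following holds for $\delta\le\delta_{\max}$. Whenever random vectors $\bx_1,\ldots,\bx_m$ and a fixed set $\GM$ of at least $(1-\delta)m$ indices satisfy $\EB\|\bx_k-\bx_{k'}\|^2\le\rho^2$ for all $k,k'\in\GM$, we have
\[
  \EB\Big\|\Agg(\bx_1,\ldots,\bx_m)-\frac1{|\GM|}\sum_{k\in\GM}\bx_k\Big\|^2\le c\delta\rho^2.
\]
\end{definition}

Throughout, we use the notation
\[
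  \bar\bu_t=\frac1n\sum_{k\in\GM}\bu_t^{(k)},\qquad K=\sqrt{2cm\delta(1-\delta)}+1,\qquad S=\frac{K\sigma}{\sqrt{Bm(1-\delta)}}.
\]
Under the conditions above and for $F(\bw_0)-F^*\le F_0$, Theorem~2 of \citet{yang2023} states that
\begin{equation}\label{eq:target}
  \frac1T\sum_{t=0}^{T-1}\EB\|\nabla F(\bw_t)\|\le\frac{2F_0}{\eta T}+\frac{10\eta L}{\alpha}+9S\Big(\frac1{\alpha T}+\sqrt\alpha\Big).
\end{equation}

\section{Methodology}\label{sec:methodology}

\subsection{The Existing Route}\label{sec:existing}
The shortest proof of \eqref{eq:target} that we can assemble from earlier work needs the four estimates below, followed by a sum over $t$. We list them only for comparison.
\begin{enumerate}
  \item[(a)] Integrating the gradient gives $F(\by)\le F(\bx)+\langle\nabla F(\bx),\by-\bx\rangle+\frac L2\|\by-\bx\|^2$.
  \item[(b)] From (a), one derives the descent lemma~\citep{jin2021}
  \[
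    F(\bw_{t+1})\le F(\bw_t)-\eta\|\nabla F(\bw_t)\|+2\eta\|\bu_t-\nabla F(\bw_t)\|+\tfrac12\eta^2L.
  \]
  \item[(c)] One derives a recursion for the error of the honest mean and unrolls it~\citep{cutkosky2020}. With $\boldsymbol\epsilon_j=\frac1n\sum_{k\in\GM}\bg_j^{(k)}-\nabla F(\bw_j)$, the result is
  \[
    \bar\bu_t-\nabla F(\bw_t)=\beta^t\boldsymbol\epsilon_0+\alpha\sum_{j=1}^t\beta^{t-j}\boldsymbol\epsilon_j+\sum_{j=1}^t\beta^{t-j+1}\big[\nabla F(\bw_{j-1})-\nabla F(\bw_j)\big].
  \]
  Each of the three terms is then bounded by its own argument.
  \item[(d)] A second recursion bounds $\EB\|\bu_t^{(k)}-\bu_t^{(k')}\|^2$, so that Definition~\ref{def:agg} applies~\citep{karimireddy2021}.
\end{enumerate}

\subsection{Tracking the Gradient Along a Step}
We compare everything with the noise-free momentum along the actual trajectory,
\begin{equation}\label{eq:v}
  \bv_{-1}=\nabla F(\bw_0),\qquad \bv_t=\beta\bv_{t-1}+\alpha\nabla F(\bw_t)\quad(t\ge0).
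\end{equation}
This sequence is a known device in the analysis of momentum~\citep{liu2020,shen2025}. It is common to all honest workers, so one variance computation covers both their mean and their differences.

The main observation concerns the distance from $\bv_t$ to the gradient. A momentum update multiplies this distance by $\beta$, and moving along a step increases it by at most $\eta L$. Hence it never exceeds $\eta L/\alpha$, \emph{even in the middle of a step}. By the mean value theorem, the change of $F$ over a step is given exactly by the gradient at one point of that step. The bound on staleness therefore already accounts for curvature, and no second-order term has to be estimated.

\section{Convergence}\label{sec:convergence}
This section contains the complete proof of \eqref{eq:target}. We begin with the probabilistic part.

\begin{lemma}\label{lem:noise}
Under Assumption~\ref{ass:var}, if $\Agg$ is $(\delta_{\max},c)$-robust and $\delta\le\delta_{\max}$, then
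\[
  \EB\|\bu_t-\bv_t\|\le S(\beta^t+\sqrt\alpha)\qquad\text{for all }t\ge0.
\]
\end{lemma}
\begin{proof}
Fix real weights $(a_k)_{k\in\GM}$ and let
\[
  \bz_t=\sum_{k\in\GM}a_k\big(\bu_t^{(k)}-\bv_t\big),\qquad
  \bh_t=\sum_{k\in\GM}a_k\big(\bg_t^{(k)}-\nabla F(\bw_t)\big),\qquad
  V=\frac{\sigma^2}{B}\sum_{k\in\GM}a_k^2.
\]
Given the earlier iterations, $\bh_t$ is a sum of $nB$ independent centered vectors with total variance at most $V$. By \eqref{eq:momentum} and \eqref{eq:v}, $\bz_0=\bh_0$ and $\bz_t=\beta\bz_{t-1}+\alpha\bh_t$. Thus $\EB\|\bz_0\|^2\le V$ and, by induction,
\[
  \EB\|\bz_t\|^2\le\beta^2\,\EB\|\bz_{t-1}\|^2+\alpha^2V\le(\beta^{2t}+\alpha)V,
\]
because $\beta^2\alpha+\alpha^2\le\alpha$. So $\EB\|\bz_t\|^2\le s^2\sum_ka_k^2$ with $s=(\beta^t+\sqrt\alpha)\sigma/\sqrt B$.

Weights $1$ and $-1$ on two workers, and $0$ elsewhere, show that Definition~\ref{def:agg} applies with $\rho^2=2s^2$. Weights $1/n$ give $\EB\|\bar\bu_t-\bv_t\|^2\le s^2/n$. By Jensen's inequality,
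\[
  \EB\|\bu_t-\bv_t\|\le\EB\|\bu_t-\bar\bu_t\|+\EB\|\bar\bu_t-\bv_t\|\le\Big(\sqrt{2c\delta}+\frac1{\sqrt n}\Big)s=S(\beta^t+\sqrt\alpha).\qedhere
\]
\end{proof}

Next comes the invariant. It holds on every trajectory, whatever the samples and the attack.

\begin{lemma}\label{lem:segment}
Under Assumption~\ref{ass:smooth},
\[
  \|\bv_t-\nabla F(\by)\|\le\frac{\eta L}{\alpha}\qquad\text{for all }t\ge0\text{ and all }\by\in[\bw_t,\bw_{t+1}].
\]
\end{lemma}
\begin{proof}
We use induction on $t$. We have $\|\bv_{t-1}-\nabla F(\bw_t)\|\le\eta L/\alpha$: the left side is zero for $t=0$, and for $t\ge1$ the point $\bw_t$ lies on the previous segment. Hence
\[
  \|\bv_t-\nabla F(\by)\|\le\beta\|\bv_{t-1}-\nabla F(\bw_t)\|+\|\nabla F(\bw_t)-\nabla F(\by)\|\le\beta\frac{\eta L}{\alpha}+\eta L=\frac{\eta L}{\alpha}.\qedhere
\]
\end{proof}

The two lemmas and the mean value theorem give the convergence bound.

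\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:var}, \ref{ass:low} and~\ref{ass:smooth} hold, let $\Agg$ be $(\delta_{\max},c)$-robust with $\delta\le\delta_{\max}$, and let $F(\bw_0)-F^*\le F_0$. For all $\eta>0$, $\alpha\in(0,1]$ and integers $B,T\ge1$, ByzSGDnm satisfies
\begin{equation}\label{eq:main}
  \frac1T\sum_{t=0}^{T-1}\EB\|\nabla F(\bw_t)\|\le\frac{F_0}{\eta T}+\frac{2\eta L}{\alpha}+\frac{2\sqrt{2cm\delta(1-\delta)}+2}{\sqrt{Bm(1-\delta)}}\Big(\frac1{\alpha T}+\sqrt\alpha\Big)\sigma.
\end{equation}
In particular, \eqref{eq:target} holds.
\end{theorem}
\begin{proof}
Let $r_t=\eta L/\alpha+\|\bu_t-\bv_t\|$. By Lemma~\ref{lem:segment}, the gradient at every point of $[\bw_t,\bw_{t+1}]$ is within $r_t$ of $\bu_t$. By the mean value theorem, some point $\by$ of this segment satisfies the equality in
\begin{equation}\label{eq:chain}
  F(\bw_t)-F(\bw_{t+1})=\langle\nabla F(\by),\bw_t-\bw_{t+1}\rangle\ge\eta\|\bu_t\|-\eta r_t\ge\eta\|\nabla F(\bw_t)\|-2\eta r_t.
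\end{equation}
The first inequality replaces $\nabla F(\by)$ by $\bu_t$ and uses \eqref{eq:step}. The second replaces $\bu_t$ by $\nabla F(\bw_t)$. Summing over $t$ and using $F(\bw_T)\ge F^*$, we get, on every trajectory,
\[
  \frac1T\sum_{t=0}^{T-1}\|\nabla F(\bw_t)\|\le\frac{F_0}{\eta T}+\frac{2\eta L}{\alpha}+\frac2T\sum_{t=0}^{T-1}\|\bu_t-\bv_t\|.
\]
Now take expectations and use Lemma~\ref{lem:noise} with $\sum_{t\ge0}\beta^t=1/\alpha$.
\end{proof}

This completes the proof of the main theorem. For the hyper-parameters chosen by \citet{yang2023}, it has the following consequence. The substitution is carried out in Appendix~\ref{app:rate}.

\begin{proposition}\label{prop:rate}
In the setting of Theorem~\ref{thm:main}, let $L,F_0,\sigma>0$ and $D=\sqrt{5LF_0/T}$. With $\alpha=\min\big(\frac{4D}{9S},1\big)$ and $\eta=\sqrt{\frac{\alpha F_0}{5LT}}$, we have
\begin{equation}\label{eq:rate}
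  \frac1T\sum_{t=0}^{T-1}\EB\|\nabla F(\bw_t)\|\le6\sqrt{DS}+12D+\frac{27S^2}{4DT}.
\end{equation}
For a fixed number $\CM=TBn$ of honest gradient evaluations, the right-hand side is minimized over real $B>0$ at
\[
  \tilde B^*=\frac{9K^2\sigma^2}{80m(1-\delta)LF_0},
  \qquad\text{where it equals}\qquad
  \frac{6K^{1/2}(5LF_0\sigma^2)^{1/4}}{\CM^{1/4}}+\frac{18K\sigma}{\CM^{1/2}}.
\]
\end{proposition}

The bound \eqref{eq:rate} is of order $T^{-1/4}$. On $[0,\frac12)$, the factor $K$ is non-decreasing in $\delta$ and $1-\delta$ is decreasing. Thus $\tilde B^*$ grows with the fraction of Byzantine workers, as \citet{yang2023} conclude.

Their Proposition~2 has $K^{3/2}$ where the last term of \eqref{eq:rate} has $K^2$. Accordingly, it has $K^{3/2}$ in $\tilde B^*$ and $K^{3/4}$ in the last term of the minimum. Appendix~\ref{app:example} shows that the inequality with $K^{3/2}$ is false in general. This affects neither their Theorem~2 nor the leading term of their rate.

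\section{Comparison}\label{sec:comparison}
Table~\ref{tab:comparison} sets our proof beside the route of Section~\ref{sec:existing}. That route is already simpler than the one in \citet{yang2023}, whose descent lemma has an additional free parameter. It has the same outline as the proof roadmap of \citet{bolatov2026}, once heterogeneity and generalized smoothness are removed.

\begin{table}[ht]
\centering\small
\caption{The steps needed to prove \eqref{eq:target}}\label{tab:comparison}
\smallskip
\begin{tabular}{lll}
\toprule
 & Existing route & This paper\\
\midrule
Staleness of the momentum & unrolled sum in (c) & one-line induction\\
Curvature within a step & quadratic bound (a), used in (b) & no further estimate\\
Spread of the honest workers & variance recursion (d) & variance recursion\\
Noise of the honest mean & two more terms of (c) & no further estimate\\
\midrule
Uses of Assumption~\ref{ass:smooth} & in (a) and in (c) & once\\
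Uses of Assumption~\ref{ass:var} & in (c) and in (d) & once\\
\bottomrule
\end{tabular}
\end{table}

Both proofs are elementary, and the gain lies in the estimates that are no longer needed. Apart from the sequence $\bv_t$, three of our ingredients come from earlier work. The recursion in Lemma~\ref{lem:noise} is the one that \citet{karimireddy2021} use for a pair of workers, written with general weights. The two replacements in \eqref{eq:chain} are those of \citet[Lemma~C.5]{jin2021}, applied to gradients at two different points. Expressing the decrease of $F$ exactly through gradients on the step is standard in non-smooth optimization~\citep{goldstein1977,cutkosky2023}. What we add is the whole-segment form of the tracking bound in Lemma~\ref{lem:segment}, which makes these ingredients sufficient.

We do not claim the smaller constants as new. The same leading constants appear in \citet{kovalev2025} without Byzantine workers, and in \citet{malinovsky2026} under a first-moment notion of robustness. The latter bound has the slightly smaller smoothness term $2\eta L/\alpha-\frac32\eta L$. These works also cover settings that we do not treat.

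\section{Conclusion}\label{sec:conclusion}
We have proved the convergence theorem for ByzSGDnm from two short inductions and the mean value theorem. One induction keeps the noise-free momentum near the gradient along the entire path of the iterates. The other keeps the aggregated momentum near the noise-free momentum. The resulting bound implies the original one for all hyper-parameters, and it supports the same recommendation to enlarge the batch when more workers are Byzantine.

\appendix
\section{Proof of Proposition~\ref{prop:rate}}\label{app:rate}
For the given $\eta$, the right-hand side of \eqref{eq:main} equals
\[
  \frac{7D}{5\sqrt\alpha}+2S\sqrt\alpha+\frac{2S}{\alpha T}.
\]
If $\alpha=\frac{4D}{9S}$, this is $\frac{103}{30}\sqrt{DS}+\frac{9S^2}{2DT}$. Otherwise $\alpha=1$ and $S\le\frac49D$, so it is at most $\frac75D+4S\le4D$. In both cases \eqref{eq:rate} follows.

Now fix $\CM=TBn$. Then $DS=K\sigma\sqrt{5LF_0/\CM}$ does not depend on $B$. Neither does the product of the last two terms of \eqref{eq:rate}, which is $81S^2/T=81K^2\sigma^2/\CM$. Their sum is therefore at least $18K\sigma/\sqrt\CM$, with equality exactly when they are equal. This happens when $16D^2T=9S^2$, that is, when $B=\tilde B^*$.\qed

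\section{The Exponent of $K$}\label{app:example}
The first inequality of \citet[Proposition~2]{yang2023} is \eqref{eq:rate} with the last term divided by $\sqrt K$, for the same $\alpha$ and $\eta$. We give an instance that violates it. The aggregator is deliberately poor, but it satisfies Definition~\ref{def:agg}.

\paragraph{Aggregator.}
Let $d=B=1$, $m=3$ and $\delta=\delta_{\max}=\frac13$. For $M\ge1$, set
\[
  \Agg(x_1,x_2,x_3)=\operatorname{median}(x_1,x_2,x_3)+M\min_{i\ne j}|x_i-x_j|.
\]
The median lies between any two inputs, so $|\Agg-\frac{x_i+x_j}2|\le(M+\frac12)|x_i-x_j|$ for all $i\ne j$. This verifies Definition~\ref{def:agg} with $c=3(M+\frac12)^2$ for two honest indices. The case of three follows by convexity, since the overall mean is the average of the three pair means. (For a fraction below $\frac13$, all inputs are honest and one uses the mean.) Thus $K=2M+2$.

\paragraph{Problem.}
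Let $F(w)=w^2/2$, $L=1$, $w_0=0$, $T>100$ and $F_0=T/5$, so that $D=1$. Choose $\sigma$ so that $S=\sqrt2(M+1)\sigma$ equals $T/225$. The prescribed hyper-parameters are then $\alpha=100/T$ and $\eta=2/\sqrt T$. Let $\xi$ be a uniform random sign and
\[
  f(w,\xi)=\frac{w^2}2+\sigma\xi\int_0^w\max\big(0,1-|x|/\eta\big)\,dx.
\]
All three assumptions hold. The gradient noise is $\pm\sigma$ at $w=0$ and vanishes for $|w|\ge\eta$. The Byzantine worker sends the larger honest message plus the gap between the two honest messages.

\paragraph{Trajectory.}
With probability $\frac12$, the two honest workers draw opposite signs at $t=0$. On this event, let $t<T$ and suppose that $w_j=-j\eta$ for all $j\le t$. Then the honest messages are $v_t\pm\sigma\beta^t$. Moreover $v_t\ge-\eta T$, because $v_t$ is a convex combination of $w_0,\ldots,w_t$. Since $(2M+1)\sigma\ge S$,
\[
  u_t=v_t+(2M+1)\sigma\beta^t\ge-2\sqrt T+\frac{T}{225}\Big(1-\frac{100}T\Big)^T.
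\]
The right-hand side does not depend on $M$ and is positive for large $T$. For such $T$, induction gives $w_t=-t\eta$ for all $t\le T$ on this event, and hence
\[
  \frac1T\sum_{t=0}^{T-1}\EB|F'(w_t)|\ge\frac{\eta(T-1)}4=\frac{T-1}{2\sqrt T}.
\]
The bound with exponent $3/2$ equals $\frac25\sqrt T+12+\frac{27S^2}{4T\sqrt K}$. Fix $T$ so large that, in addition, $\frac{T-1}{2\sqrt T}>\frac25\sqrt T+13$. Then take $M$ so large that the last term of the bound is below $1$, which is possible because $S=T/225$ stays fixed. The bound fails for this instance.\qed

\end{document}
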